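# Short proofs for $p$-norm linear discrimination and its second order cone representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morenko, Vinel, Yu and Krokhmal showed that, for $p=r/s>1$ in lowest terms, the $p$-order cone in the nonnegative orthant of $\mathbb R^{n+1}$ can be represented by $n\lceil\log_2 r\rceil$ three-dimensional rotated quadratic cones. We give a shorter, self-contained proof. It keeps their halving substitution, but needs no parity invariant, case analysis, binary tree or external bound on the number of cones. We also reprove Wang's matching lower bound, for representations of $w^r\le u^st^{r-s}$ by inequalities $z^2\le xy$ between variables, by counting subset sums instead of estimating determinants. The characterization of null hyperplanes in the underlying discrimination model, for finite $p$, is derived without conic duality.

## 1 Introduction

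Let two finite sets of points in $\mathbb R^n$ be given as the rows of matrices $\mathbf A\in\mathbb R^{k\times n}$ and $\mathbf B\in\mathbb R^{m\times n}$, and let $\mathbf e$ denote a vector of ones. The errors made by a hyperplane $\mathbf w^\top\mathbf x=\gamma$ in separating the sets are recorded by the positive parts $(\mathbf e+\mathbf e\gamma-\mathbf{Aw})_+$ and $(\mathbf e-\mathbf e\gamma+\mathbf{Bw})_+$. Bennett and Mangasarian [4] minimize the sum of the averages of these two vectors. Morenko, Vinel, Yu and Krokhmal [10] replace the averages by $p$-norms, which leads to constraints of the form

$$t\ge (w_1^p+\dots+w_n^p)^{1/p},\qquad t,w_1,\dots,w_n\ge0. \tag{1}$$

Their main theorem [10, Theorem 3] represents (1), for $p=r/s>1$ in lowest terms, by $n\lceil\log_2r\rceil$ three-dimensional rotated quadratic cones.

This note gives a simpler proof of that theorem, stated below as Theorem 2. The constraints we obtain are those of [10]; the gain is in the argument. For two accompanying results, on null hyperplanes and on minimality, the method of proof is different as well.

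Section 2 treats null hyperplanes and is independent of the rest. The main theorem is proved in Sections 3.1 and 3.2. Section 3.3 shows that the number of cones per coordinate is the least possible among systems of inequalities $z^2\le xy$ between variables. Section 4 works through an example.

## 2 $p$-Norm linear separation: Null hyperplanes

Fix weights $0<\delta_1\le\delta_2$ and orders $p_1,p_2\in[1,\infty)$. The discrimination problem is to minimize the convex function

$$F(\mathbf w,\gamma)=\frac{\delta_1}{k^{1/p_1}}\big\|(\mathbf e+\mathbf e\gamma-\mathbf{Aw})_+\big\|_{p_1}+\frac{\delta_2}{m^{1/p_2}}\big\|(\mathbf e-\mathbf e\gamma+\mathbf{Bw})_+\big\|_{p_2}.$$

A minimizer with $\mathbf w=\mathbf 0$ defines no hyperplane. This degeneracy was studied in [4], and for support vector machines in [12]. For orders greater than 1, the next statement is Theorem 1 of [10] when $p_1=p_2$, and Theorem 2 of [10] when $\delta_1=\delta_2$. The argument in [10] forms the conic dual, verifies strict feasibility and analyzes the dual optimal solutions. We differentiate $F$ instead.

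Write $\bar{\mathbf a}=\mathbf A^\top\mathbf e/k$ and $\bar{\mathbf b}=\mathbf B^\top\mathbf e/m$ for the means of the two sets. Let $1/p_2+1/q=1$, and put

$$\kappa=\frac{\delta_2}{\delta_1m^{1/p_2}},\qquad \mathcal V=\{\mathbf v\in\mathbb R^m\mid \mathbf v\ge\mathbf 0,\ \|\mathbf v\|_q\le\kappa\}.$$

**Theorem 1** *Let $0<\delta_1\le\delta_2$ and $p_1,p_2\in[1,\infty)$. Then $F$ has a minimizer with $\mathbf w=\mathbf 0$ if and only if*

$$\bar{\mathbf a}=\mathbf B^\top\mathbf v\quad\text{and}\quad \mathbf e^\top\mathbf v=1\quad\text{for some }\mathbf v\in\mathcal V. \tag{2}$$

*When $\delta_1=\delta_2$, such a minimizer exists if and only if $\bar{\mathbf a}=\bar{\mathbf b}$.*

**Proof:** We have $F(\mathbf 0,\gamma)=\delta_1(1+\gamma)_++\delta_2(1-\gamma)_+\ge2\delta_1=F(\mathbf 0,1)$, so the question is whether $(\mathbf 0,1)$ minimizes $F$. At positive multiples of $\mathbf e$, the function $\mathbf y\mapsto k^{-1/p_1}\|\mathbf y_+\|_{p_1}$ has gradient $\mathbf e/k$. Hence, as $\varepsilon\downarrow0$,

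$$F(\varepsilon\mathbf w,1-\varepsilon\tau)=2\delta_1+\varepsilon\delta_1\Big(\kappa\|(\mathbf{Bw}+\mathbf e\tau)_+\|_{p_2}-\bar{\mathbf a}^\top\mathbf w-\tau\Big)+o(\varepsilon).$$

Hölder's inequality and its equality case give $\kappa\|\mathbf y_+\|_{p_2}=\max_{\mathbf v\in\mathcal V}\mathbf v^\top\mathbf y$. By convexity, $(\mathbf 0,1)$ is therefore a minimizer exactly when

$$\bar{\mathbf a}^\top\mathbf w+\tau\le\max_{\mathbf v\in\mathcal V}\big\{(\mathbf B^\top\mathbf v)^\top\mathbf w+(\mathbf e^\top\mathbf v)\tau\big\}\quad\text{for all }(\mathbf w,\tau).$$

This says that no hyperplane strictly separates $(\bar{\mathbf a},1)$ from the compact convex set $\{(\mathbf B^\top\mathbf v,\mathbf e^\top\mathbf v)\mid\mathbf v\in\mathcal V\}$. Equivalently, the point lies in the set, which is (2).

If $\delta_1=\delta_2$, then also $F(\mathbf 0,0)=2\delta_1$, so we may test the point $(\mathbf 0,0)$ instead. There $F$ is differentiable, with gradient $\delta_1(\bar{\mathbf b}-\bar{\mathbf a},\,0)$. ■

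## 3 Second order cone representations of $p$-order cones

Rational powers are commonly reduced to second order cones by a binary "tower of variables" [1, 3]. Krokhmal and Soberanis [8] showed that, for $p=r/s$, only $O(\log r)$ cones per coordinate in this tower are nondegenerate.

The count $\lceil\log_2r\rceil$ is reached in [10, Proposition 5] by a substitution that halves the degree of a monomial. That proof maintains the invariant that exactly two of three exponents are odd, and treats distinct, equal and vanishing exponents separately. The substitutions are then interpreted as an ordering of the tower, and a bound from [8] makes the count exact.

Wang [13] recast the substitution as an algorithm for mediated sets, a notion due to Reznick [11]. His proof follows three weights and three points through two invariants, and reaches cones through their correspondence with mediated sets. He also proved a matching lower bound, settling a conjecture of Magron and Wang [9]. Monomials in more variables are treated in [5, 7, 13].

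We use none of these results. Variables in this section are nonnegative, and $0^0=1$. A *cone constraint* is an inequality $z^2\le xy$ between variables, not necessarily different; it places $(x,y,z)$ in the three-dimensional rotated quadratic cone. A system *represents* a condition if the condition holds exactly when the auxiliary variables of the system can be chosen to satisfy it.

### 3.1 From a rational-order $p$-cone to monomial inequalities

We first verify the standard reduction [1, 8]. Let $p=r/s$ with integers $r>s\ge1$. Then (1) is represented by

$$u_1+\dots+u_n\le t,\qquad w_j^r\le u_j^s\,t^{r-s},\quad j=1,\dots,n. \tag{3}$$

Indeed, for $t=0$ both conditions say that every $w_j$ vanishes. For $t>0$, the last $n$ inequalities read $u_j\ge w_j^pt^{1-p}$, and such $u_j$ can have sum at most $t$ exactly when $\sum_jw_j^p\le t^p$.

Put $\rho=\lceil\log_2r\rceil$. The inequality $w^r\le u^st^{r-s}$ is equivalent to

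$$w^{2^\rho}\le u^s\,t^{r-s}\,w^{2^\rho-r}, \tag{4}$$

since both hold when $w=0$, and otherwise they differ by a positive factor.

### 3.2 A short proof of the "economical" representation

Substitution (6) below is the one from [10]. We apply it to all triples of exponents with sum a power of two, rather than to those with exactly two odd members. The pigeonhole principle then supplies a suitable pair at every step, so the sum is the only thing to keep track of. For positive coprime triples, the statement also appears in [13, Corollary 24].

**Proposition 1** *Let $a,b,c\ge0$ and $d\ge1$ be integers with $a+b+c=2^d$. Then*

$$w^{2^d}\le x^ay^bz^c \tag{5}$$

*is represented by $d$ cone constraints. The variables in (5) need not be different.*

**Proof:** For $d=1$, inequality (5) is itself a cone constraint. Let $d>1$. Two of the three exponents have the same parity; relabel so that they are $a\le b$. Then $b-a$ and $c$ are even. Consider the system

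$$v^2\le xy,\qquad w^{2^{d-1}}\le v^a\,y^{(b-a)/2}\,z^{c/2} \tag{6}$$

in a new variable $v$. By monotonicity, it is solvable exactly when $v=\sqrt{xy}$ solves it. For this $v$, the second inequality is the square root of (5). Thus (6) represents (5). The three new exponents are nonnegative integers with sum $2^{d-1}$, so induction applies. ■

**Theorem 2 ([10, Theorem 3])** *Let $p=r/s>1$, where $r$ and $s$ are coprime positive integers. The $p$-order cone (1) in the nonnegative orthant of $\mathbb R^{n+1}$ is represented by $n\lceil\log_2r\rceil$ three-dimensional rotated quadratic cones and one linear inequality.*

**Proof:** Write each of the $n$ monomial inequalities of (3) in the form (4), and apply Proposition 1 with $d=\rho$. ■

The proof did not use coprimality. That assumption ensures that the count is exact in the sense of [10]: every constraint involves three different variables. This is clear for the constraints $v^2\le xy$, since we start with the different variables $u,t,w$ and each step replaces $x$ by a new variable.

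For the final constraint, note that $s$ and $r-s$ are not both even. Whenever some exponent is odd, $a$ is odd, and (6) passes $a$ on. The final exponents are therefore $1,1,0$. The exponent of $w$ on the right starts below $2^{\rho-1}$ and is at least halved in each of the $\rho-1$ steps, so it ends at $0$.

### 3.3 Minimality via subset sums

The following bound is not needed for Theorem 2. Wang [13, Theorem 11 and Corollary 12] proved it, for any number of variables in the monomial, for systems with one constraint bounding $w$ and one bounding each auxiliary variable. He shows by a spectral argument that the associated coefficient matrix is an M-matrix, applies a determinant inequality for such matrices, and solves the linear system.

We count subsets instead. The exchange step in the count is a chip-firing move (see [2]), and the idea behind it is that each class of a sandpile group contains a stable configuration [6]. The proof requires no facts about chip-firing.

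**Proposition 2** *Let $r>s\ge1$ be coprime integers. A finite system consisting only of cone constraints that represents $w^r\le u^st^{r-s}$ has at least $\lceil\log_2r\rceil$ constraints.*

**Proof:** Take a solution with $(t,u,w)=(1,2^r,2^s)$. Replacing each value $x$ by $\max\{x,1\}$ preserves all constraints, so we may take binary logarithms, which we denote by capital letters. The constraints become $2Z\le X+Y$. This linear system has a real solution with $(T,U,W)=(0,r,s)$, and none with $T=0$, $U=r$, $W>s$.

Choose a solution with $(T,U,W)=(0,r,s)$ and the fewest tight constraints. Call a tight constraint *proper* if its values $X,Y$ differ. Let $S$ be the set of values $Z$ in proper constraints, and let $M=S\cup\{0,r\}$. It suffices to show that $2^{|S|}\ge r$.

Suppose that $\alpha\notin M$, and increase all variables of value $\alpha$ by the same small amount. Slack constraints remain slack. A tight constraint with $Z=\alpha$ has $X=Y=\alpha$ and remains tight, while in any other tight constraint only the right side can grow. So we obtain another solution with $T=0$ and $U=r$. It follows that $\alpha\ne s$. It also follows that $\alpha$ is not a value $X$ or $Y$ in a proper constraint, since that constraint would become slack, contrary to our choice. Hence $s\in M$, and every element of $S$ is the midpoint of two different elements of $M$.

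For each $N=1,\dots,r$, the number $Ns$ is a sum of $N$ elements of $M$. Choose such an expression with the largest sum of squares. No $Z\in S$ occurs in it twice: replacing $Z,Z$ by different $X,Y\in M$ with $X+Y=2Z$ would increase the sum of squares. Thus $Ns$ differs from the sum of a subset of $S$ by an integer multiple of $r$. Since $s,2s,\dots,rs$ are different modulo $r$, the $r$ subsets so obtained are different, and $2^{|S|}\ge r$. ■

Proposition 2 concerns a single monomial inequality of (3). It makes no claim about representations that use arbitrary linear maps, or about the cone (1) as a whole, which for $n=1$ is polyhedral.

## 4 A worked example

Take $p=3.8=19/5$, the best order reported in [10] for the Cleveland Heart Disease data. Here $\rho=5$, and Table 1 lists the steps of Proposition 1.

Table 1: Reduction of $w^{19}\le u^5t^{14}$.

| Step | New cone constraint | Remaining inequality |
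|---|---|---|
| 0 | | $w^{32}\le u^5\,t^{14}\,w^{13}$ |
| 1 | $v_1^2\le uw$ | $w^{16}\le v_1^5\,t^7\,w^4$ |
| 2 | $v_2^2\le v_1t$ | $w^8\le v_2^5\,t\,w^2$ |
| 3 | $v_3^2\le tv_2$ | $w^4\le v_2^2\,v_3\,w$ |
| 4 | $v_4^2\le v_3w$ | $w^2\le v_2v_4$ |

The four constraints in the middle column and the last remaining inequality are the five required cones. With $(T,U,W)=(0,19,5)$, all five are tight at $(V_1,V_2,V_3,V_4)=(12,6,3,4)$, so the set in the proof of Proposition 2 is $S=\{3,4,5,6,12\}$. A system of four cone constraints would provide at most 16 subsets for the 19 residues.
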